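# The Last Extreme Point: Exact Limits of Mukkadvayam Checking, and Covering Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murty tests whether a list of extreme points of a polytope is complete by comparing the dimensions of faces determined by two facets, and by two listed points. We study the same comparison with $p$ facets and $q$ listed points, and determine exactly when it can overlook the last extreme point.

Let $p,q\ge1$ and $n\ge p+q+1$. We prove that the least number of facets of an $n$-dimensional polytope on which a list omitting exactly one extreme point passes this check is $n+C(n,n-p-1,q)$, where $C$ is the covering number of design theory. The bound is attained by systems with coefficients $0,\pm1$. It follows that the order $p=q$ needed to detect a single omitted extreme point on all polytopes with at most $\nu$ facets is $(1+o(1))\sqrt{(\nu\ln\nu)/2}$.

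For lists omitting any number of extreme points, we prove that order $p=q=k$ always works in dimension $n$ iff $n\le 2k$, and always works for systems with at most $m$ equations iff $m\le k$. The results concern dimension comparisons only, and not Murty's coordinate-dependent steps.

**Key words** Convex polytopes, enumeration of extreme points, segments, mukkadvayams, star faces, covering designs, Turán numbers.

## 1 Introduction

Let $K$ be the set of feasible solutions of

$$Ax=b,\qquad x\ge 0, \tag{1}$$

where $A$ is a real $m\times(n+m)$ matrix of rank $m$. We assume that $K$ is bounded, that it has dimension $n\ge1$, and that the equations $x_j=0$ define $n+m$ distinct facets. Every $n$-dimensional polytope with $n+m$ facets is affinely equivalent to such a $K$.

A **list** is a set $L$ of extreme points of $K$. We write $r=|L|$, and $\Gamma=\langle L\rangle$ for its convex hull. The other extreme points of $K$ are **omitted**. The empty set has dimension $-1$, and $[n]=\{1,\dots,n\}$.

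Murty [11] extends a list until $\Gamma$ and $K$ agree in the following two respects (his Theorem 8.10).

- Any two facets of $K$ meet in a face whose intersection with $\Gamma$ has the dimension of that face.
- Any two listed points generate faces of equal dimension in $\Gamma$ and in $K$.

This agreement does not force $\Gamma=K$. The natural way to improve it is to use $p$ facets and $q$ points in place of two. We call this the *check of order $(p,q)$*, and ask how high the order must be.

For a list that omits exactly one extreme point, we give an exact answer. Let $C(v,s,t)$ be the least number of $s$-subsets of a $v$-set such that every $t$-subset lies in one of them. Let $p,q\ge1$ and $n\ge p+q+1$. Theorem 7.1 says that the least $m$ for which such a list can pass the check is

$$m=C(n,\,n-p-1,\,q).$$

Section 5 turns every covering into a polytope that defeats the check. Section 6 recovers a covering from every such polytope. Section 7 derives the sharp growth rate of the required order, and gives the bounds that hold for arbitrary lists.

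## 2 Historical Note

Segments of a polytope were introduced by Murty and Chung [12]. Mukkas, mukkadvayams and the checking step are due to Murty [11]. He reports an unpublished 5-dimensional example of Tiwary in which the checking step ends with an incomplete list. So failure at order $(2,2)$ in dimension 5 is due to Tiwary. We have not seen his example.

Generating all extreme points is hard for unbounded polyhedra [10]. For polytopes it is polynomially equivalent to deciding whether a list is complete; see [9]. Avis, Bremner and Seidel [3] gave hard instances for the main families of algorithms. Joswig and Ziegler [8] gave a homological test for completeness, and singled out the case in which at most one facet is missing. That is the polar form of the case solved here for Murty's check. Allamigeon, Id-Sahra and Strub [1] recently gave another completeness certificate, based on the normal fan. We know of no earlier connection between completeness tests and covering numbers.

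We borrow three classical tools.

- The cone in Section 5 is built on the covering polyhedron of a set family, familiar from Fulkerson's blocking theory [5].
- The rotation of a hyperplane in Lemma 6.1 is the usual beneath–beyond argument [7].
- The probabilistic estimates for coverings are those of Erdős and Spencer [4] and Alon [2].

## 3 Key Facts on Faces and on Coverings

For a polytope $P$ and a finite set $S\subset P$, let $\Delta_P(S)$ be the smallest face of $P$ containing $S$. Affine functions are always taken on the affine hull of $K$. We use these standard facts [7].

**(F1)** $\Delta_P(S)$ is the intersection of the facets containing $S$. If $S\ne\emptyset$, its affine hull is the intersection of their hyperplanes, and its relative interior contains the barycenter of $S$.

**(F2)** A nonempty face of codimension $c$ is an intersection of at most $c$ facets. An extreme point of $K$ has at most $m$ positive coordinates.

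**(F3)** If $F$ is a face of $K$, then $F\cap\Gamma=\langle F\cap L\rangle$, and this is a face of $\Gamma$. In particular, $\Delta_\Gamma(S)\subset\Delta_K(S)$ for $S\subset L$.

It is convenient to work with the complements of the blocks of a covering.

**Definition 3.1 (Avoiding family):** Let $p,q\ge0$ and $n\ge p+q+1$. A family of $(p+1)$-subsets of $[n]$ is *$(p,q)$-avoiding* if every subset of $[n]$ with at most $q$ elements is disjoint from some member. Let $M(n,p,q)$ be the least size of such a family.

Taking complements gives $M(n,p,q)=C(n,n-p-1,q)$. Adding an unused point shows that $M$ is nonincreasing in $n$.

**Lemma 3.2:** *Let $k\ge2$, $n\ge2k+1$ and $0\le j\le k$ be integers. Then*

$$(k+1-j)\,e^{j(k+1)/n}\ \le\ M(n,k,k)\ \le\ \left\lceil k\ln n\cdot e^{k(k+1)/(n-2k)}\right\rceil .$$

**Proof:** Take a $(k,k)$-avoiding family of size $M$. Choose $j$ independent uniform points of $[n]$, and add one point from each member that they miss. The resulting set meets every member, so it has at least $k+1$ elements. Its expected size is at most $j+Me^{-j(k+1)/n}$. This gives the lower bound.

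A uniform random $(k+1)$-set misses a fixed $k$-set with probability

$$\prod_{i=0}^{k-1}\Big(1-\frac{k+1}{n-i}\Big)\ \ge\ \Big(1+\frac{k+1}{n-2k}\Big)^{-k}\ \ge\ e^{-k(k+1)/(n-2k)}.$$

Choose independently as many such sets as the upper bound allows. The expected number of $k$-sets meeting all of them is at most $\binom nk n^{-k}<1$. So some choice is an avoiding family. □

## 4 Mukkadvayams of Higher Order and Their Properties

**Definition 4.1 (Order):** Let $p,q\ge0$. The list $L$ *passes the check of order $(p,q)$*, and $\Gamma$ is a *mukkadvayam of order $(p,q)$* of $K$, if the following hold.

**(P$_p$)** $\dim(F\cap\Gamma)=\dim F$ whenever $F$ is an intersection of at most $p$ facets of $K$. This includes $F=K$.

**(D$_q$)** $\dim\Delta_\Gamma(S)=\dim\Delta_K(S)$ whenever $S\subset L$ and $|S|\le q$.

We call $\Gamma$ *proper* if $\Gamma\ne K$.

A failure of either condition leads to a new extreme point. A face violating (P$_p$) is a *star face* in the sense of [11], and the low dimension step given there applies to it. If $S$ violates (D$_q$), some affine function is nonnegative on $L$, zero on $S$, and not identically zero on $\Delta_K(S)$. By (F1) it is negative somewhere on $K$, so minimizing it over $K$ gives an omitted extreme point.

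**Lemma 4.2:** *Let $\Gamma$ be a mukkadvayam of order $(p,q)$ of $K$, with $p,q\ge1$. Let $D$ and $\Omega$ be the dual polytopes of $K$ and $\Gamma$ with respect to a relative interior point of $\Gamma$. Then $D$ is a mukkadvayam of order $(q,p)$ of $\Omega$.*

**Proof:** By (P$_1$), every facetal hyperplane of $K$ is one of $\Gamma$. So the extreme points of $D$ are extreme points of $\Omega$.

The facets of $\Omega$ correspond to the points of $L$. For $S\subset L$, the corresponding facets meet in the face of $\Omega$ dual to $\Delta_\Gamma(S)$. That face meets $D$ in the face of $D$ dual to $\Delta_K(S)$. Dimensions of dual faces add up to $n-1$, so (D$_q$) for $(\Gamma,K)$ gives (P$_q$) for $(D,\Omega)$.

Likewise, suppose some facets of $K$ meet in $F$. The corresponding extreme points generate the face of $D$ dual to $F$, and the face of $\Omega$ dual to $F\cap\Gamma$. So (P$_p$) for $(\Gamma,K)$ gives (D$_p$) for $(D,\Omega)$. □

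Conditions (P$_1$) and (D$_2$) make $\Gamma$ a mukka of $K$: it has full dimension, its edges are edges of $K$, and it meets each facet of $K$ in full dimension. By Lemma 4.2, order $(2,2)$ makes $D$ a mukka of $\Omega$ as well. Hence order $(2,2)$ means precisely that $\Gamma$ is a mukkadvayam in the sense of [11] and satisfies the conclusion of Theorem 8.10 there.

**Cautionary note:** Murty's algorithm also solves linear programs whose optimum faces depend on the coordinates chosen, and it ends with a nearest point step. These are not part of Definition 4.1, and we make no claim about them.

## 5 A Polytope Built From a Covering

Let $p,q\ge1$, and let $E_1,\dots,E_m$ be the distinct members of a $(p,q)$-avoiding family on $[n]$. Write $y(E)=\sum_{i\in E}y_i$. Let $K$ be defined, in variables $y\in R^n$ and $z\in R^m$, by

$$\begin{aligned}
y(E_l)-z_l&=y(E_m)-z_m, &&l=1,\dots,m-1,\\
\textstyle\sum_i y_i+\sum_l z_l&=1,\\
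y,\,z&\ge0 .
\end{aligned}\tag{2}$$

Let $\bar x$ be the point with $y=0$ and $z=(1/m,\dots,1/m)$.

**Theorem 5.1:** *The polytope $K$ defined by (2) has dimension $n$ and has $n+m$ facets. The point $\bar x$ is an extreme point, and the list of all the other extreme points passes the check of order $(p,q)$.*

**Proof:** Let $s$ be the common value of the expressions $y(E_l)-z_l$. In the coordinates $(y,s)$, the cone over $K$ is

$$\hat K=\{(y,s)\in R^{n+1}:\ y\ge0,\quad y(E_l)\ge s\ \text{ for all } l\}.$$

Passing to cones raises all face dimensions by one, so we argue in $\hat K$. Let $\hat\Gamma$ be the cone over $\Gamma$. Let $e_i$ denote a unit vector, and $\mathbf 1_E$ the incidence vector of $E$.

*Dimension and facets.* The point $(\mathbf 1_{[n]},0)$ satisfies all the inequalities strictly, so $\hat K$ has dimension $n+1$. At $(\mathbf 1_{[n]}-e_i,\,-1)$, only $y_i\ge0$ is tight. At $(2\cdot\mathbf 1_{[n]}-\mathbf 1_{E_l},\,p+1)$, only $y(E_l)\ge s$ is tight, because the members are distinct and have equal size. So the $n+m$ inequalities define distinct facets.

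*Some faces in the hyperplane $s=0$.* Let $J\subset[n]$ with $|J|\le q$, and choose $E_l$ disjoint from $J$. Consider the face of $\hat K$ on which $y_i=0$ for all $i\notin J$ and $y(E_l)=s$. On this face $s=0$. Therefore

$$\operatorname{cone}\{(e_i,0): i\in J\}\ \text{ is a face of }\hat K. \tag{3}$$

Since $q\ge1$, each $(e_i,0)$ spans an extreme ray of $\hat K$.

*The cone $\hat\Gamma$.* The face $y=0$ is the ray spanned by $(0,-1)$, which corresponds to $\bar x$. If $s<0$ and $y\ne0$, then

$$(y,s)=(y,0)+|s|\,(0,-1)$$

does not span an extreme ray. So all listed rays have $s\ge0$.

Conversely, an extreme ray of $\hat K\cap\{s\ge0\}$ with $s>0$ is an extreme ray of $\hat K$. One with $s=0$ is an extreme ray of $\hat K\cap\{s=0\}=R^n_+\times\{0\}$, so it is spanned by some $(e_i,0)$. In both cases it is listed. Hence

$$\hat\Gamma=\hat K\cap\{s\ge0\}. \tag{4}$$

*Condition (P$_p$).* Let $\hat F$ be an intersection of at most $p$ facets of $\hat K$. If $(0,-1)\notin\hat F$, all its extreme rays are listed, so $\hat F\subset\hat\Gamma$.

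Otherwise $\hat F$ is given by $y_i=0$ for $i\in I$, where $|I|\le p$. Each $E_l$ has $p+1$ elements, so it has one outside $I$. Thus $(\mathbf 1_{[n]\setminus I},\,1/2)\in\hat F$. By (4), $\hat\Gamma$ contains a neighborhood of this point in $\hat F$. So $\hat F\cap\hat\Gamma$ has the dimension of $\hat F$.

*Condition (D$_q$).* Take at most $q$ listed rays, and let $w$ be the sum of their generators. In either cone, the face that they generate has $w$ in its relative interior.

If $s>0$ at $w$, the two cones coincide near $w$ by (4), so these two faces have equal dimension. If $s=0$ at $w$, the rays are those of $(e_i,0)$ for $i$ in some set $J$ with $|J|\le q$. Then both faces equal the cone in (3). □

For $n\ge4$, the hyperplane $y_1+y_2=y_3+y_4$ passes through $\bar x$ and has relative interior points of every facet through $\bar x$ on both sides. So these polytopes belong to Class 1 of [11].

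### A Numerical Example

Take $p=q=2$, $n=9$, and three disjoint triples. No two indices meet all three triples. System (2) becomes

$$y_1+y_2+y_3-z_1\;=\;y_4+y_5+y_6-z_2\;=\;y_7+y_8+y_9-z_3,$$

with all 12 variables nonnegative and summing to 1. This polytope has dimension 9, and its 37 extreme points are as follows.

| Sign of $s$ | Number | Nonzero coordinates |
|---|---|---|
| positive | 27 | one $y_i=1/3$ in each triple |
| zero | 9 | $y_i=z_l=1/2$, with $i$ in the $l$th triple |
| negative | 1 | $z_1=z_2=z_3=1/3$ |

The first 36 points pass the check of order $(2,2)$.

## 6 A Covering Read Off From a Polytope

Now let $K$ be any polytope of the form (1), and let $\Gamma$ be any proper mukkadvayam of order $(p,q)$ of $K$, where $p,q\ge0$.

Since $\Gamma$ has dimension $n$ and $\Gamma\ne K$, some facetal inequality $f\ge0$ of $\Gamma$ fails on $K$. Fix any such affine function $f$. The set

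$$U=\{w:\ w\text{ is an extreme point of }K,\ f(w)<0\}$$

is nonempty and consists of omitted points. We say that the facet *cuts off* $U$.

Choose affinely independent listed points $v^1,\dots,v^n$ on this facet. For an affine function $g$, put

$$E(g)=\{i\in[n]:\ g(v^i)\ne0\}.$$

**Lemma 6.1:**

*(a) If $g$ is nonnegative on $K$ and positive on $U$, then $|E(g)|\ge p+1$.*

*(b) If $J\subset[n]$ and $|J|\le q$, then $f$ vanishes on $\Delta_K(\{v^i:i\in J\})$. Consequently, for each $w\in U$ there is a variable $x_j$ with $w_j>0$ and $E(x_j)\cap J=\emptyset$.*

**Proof:** (a) Let

$$\lambda=\min_{w\in U}\frac{g(w)}{-f(w)}>0,$$

and let $w^*$ attain the minimum. The function $g+\lambda f$ is nonnegative on $U$ by the choice of $\lambda$. At every other extreme point of $K$, both of its terms are nonnegative. So its zero set in $K$ is a face $F$.

This face contains $w^*$ and every $v^i$ with $i\notin E(g)$. These points are affinely independent, because $f(w^*)\ne0$. So $F$ has codimension at most $|E(g)|$, and by (F2) it is an intersection of at most $|E(g)|$ facets.

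Both $g$ and $f$ are nonnegative on $\Gamma$, so $f$ vanishes on $F\cap\Gamma$. Since $f(w^*)\neq0$, we get $\dim(F\cap\Gamma)<\dim F$. Condition (P$_p$) now forces $|E(g)|>p$.

(b) Let $S=\{v^i:i\in J\}$. The function $f$ vanishes on $\Delta_\Gamma(S)$. By (F3) and (D$_q$), $\Delta_K(S)$ has the same affine hull, so $f$ vanishes there too. Hence no $w\in U$ lies in $\Delta_K(S)$. By (F1), some facet $x_j=0$ contains $S$ and misses $w$. □

**Theorem 6.2:** *Let $\Gamma$ be a proper mukkadvayam of order $(p,q)$ of $K$. Then:*

*(i) $n\ge p+q+1$;*

*(ii) $m\ge q+1$;*

*(iii) if some facet of $\Gamma$ cuts off exactly $u\ge1$ extreme points of $K$, then $m^u\ge M(n,p,q)$.*

**Proof:** Call $g$ a *selection* if $g=\sum_{w\in U}x_{j(w)}$, where each variable $x_{j(w)}$ is positive at $w$. By (F2) there are at most $m^{|U|}$ selections. By Lemma 6.1(a), every selection has $|E(g)|\ge p+1$. By Lemma 6.1(b), every $J$ with $|J|\le q$ is disjoint from $E(g)$ for some selection $g$.

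Taking $|J|=\min\{q,n\}$ gives $n\ge\min\{q,n\}+p+1$. This implies (i).

For (iii), let $f$ define the given facet, and keep one $(p+1)$-subset of $E(g)$ for each selection $g$. The result is a $(p,q)$-avoiding family with at most $m^u$ members.

For (ii) and $J\subset[n]$, let $Z(J)=\{j: E(x_j)\cap J=\emptyset\}$. Let $W(J)$ be the space of vectors $c\in R^{n+m}$ supported on $Z(J)$ for which $\sum_j c_jx_j$ vanishes on the hyperplane $f=0$.

Since $K$ is bounded and has positive dimension, $b\ne0$ in (1). So the variables span the space of all affine functions. The affine functions on the hyperplane $f=0$ form a space of dimension $n$. Hence $\dim W(\emptyset)=m\ge1$.

Suppose $W(J)$ contains a vector $c$ with $c_j\ne0$. The hyperplane $f=0$ has points of $K$ strictly on both sides, so $x_j$ does not vanish identically on it. Thus there is an $i\in E(x_j)$. Then $W(J\cup\{i\})$ is a subspace of $W(J)$ that does not contain $c$. Repeating this step, we reach a nonempty $J$ with $|J|\le m$ and $W(J)=\{0\}$.

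Suppose now that $m\le q$. By Lemma 6.1(b) and (F1), $f$ vanishes on the nonempty affine space given by $x_j=0$ for $j\in Z(J)$. So $f$ is a linear combination of these variables. Its coefficients form a nonzero vector of $W(J)$, a contradiction. □

## 7 Results

### Lists omitting exactly one extreme point

**Theorem 7.1:** *Let $p,q\ge1$ and $n\ge p+q+1$. Consider the $n$-dimensional polytopes on which some list omitting exactly one extreme point passes the check of order $(p,q)$. The least number of facets of such a polytope is*

$$n+C(n,\,n-p-1,\,q).$$

*It is attained by a system (1) with all data in $\{0,1,-1\}$.*

**Proof:** If exactly one extreme point is omitted, some facet of $\Gamma$ cuts off that point and no other. Theorem 6.2(iii) with $u=1$ gives $m\ge M(n,p,q)$. Theorem 5.1, applied to a smallest avoiding family, gives equality. □

For Murty's order $(2,2)$, the required covering numbers are known. Clearly $C(5,2,2)=10$, and the others are in [6].

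| Dimension $n$ | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|
| Least number of equations | 10 | 6 | 5 | 4 | 3 |
| Least number of facets | 15 | 12 | 12 | 12 | $n+3$ |

By Theorem 6.2(i) there is no example with $n\le4$. So order $(2,2)$ detects a single omitted extreme point on every polytope with at most 11 facets. The numerical example shows that 11 is best possible.

Two further cases show that evaluating the formula in general includes well-known problems of design theory.

**Corollary 7.2:**

*(a) Let $d\ge2$ and $n=d^2+d+1$. For $(p,q)=(d^2-1,\,2)$, the minimum in Theorem 7.1 equals $2n$ iff there is a projective plane of order $d$.*

*(b) Let $n\ge5$. For $(p,q)=(2,\,n-4)$, the minimum is $n+T(n,4,3)$. Here the Turán number $T(n,4,3)$ is the least number of triples on $n$ points such that every 4-set contains one of them.*

**Proof:** (a) Counting pairs gives $C(n,d+1,2)\ge n$. Equality holds iff some family of $(d+1)$-sets covers every pair exactly once, that is, forms a projective plane of order $d$.

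(b) A triple is disjoint from an $(n-4)$-set iff it lies in the complementary 4-set. □

We next find how fast the required order grows. Let $\kappa(n,m)$ be the least $k\ge1$ such that the check of order $(k,k)$ rejects every list omitting exactly one extreme point, on every $n$-dimensional polytope with at most $n+m$ facets. Define $\kappa(\nu)$ in the same way for polytopes of any dimension with at most $\nu$ facets.

**Theorem 7.3:** *Fix $\delta>0$. If $n\to\infty$ with $m\ge n^{1/2+\delta}$ and $\ln m=o(n)$, then*

$$\kappa(n,m)=(1+o(1))\sqrt{n\ln(m/\sqrt n)}.$$

*As $\nu\to\infty$,*

$$\kappa(\nu)=(1+o(1))\sqrt{\tfrac12\,\nu\ln\nu}.$$

**Proof:** By Theorems 6.2(i) and 7.1, for $k\ge1$,

$$\kappa(n,m)>k\quad\text{iff}\quad n\ge2k+1\ \text{ and }\ M(n,k,k)\le m. \tag{5}$$

Put $\theta=\ln(m/\sqrt n)$, so that $\theta\ge\delta\ln n$ and $\theta=o(n)$. Fix $c>0$ and let $k=\lfloor c\sqrt{n\theta}\rfloor$. Then $k\to\infty$, $k=o(n)$, and

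$$k^2/n=(c^2+o(1))\theta,\qquad \ln k=\tfrac12\ln n+o(\theta),\qquad \ln\ln n=o(\theta).$$

Apply Lemma 3.2 with $j=k-\lfloor k/\theta\rfloor$, for which $j=(1-o(1))k$ and $k+1-j\ge k/\theta$. Its two bounds together give

$$\ln\big(M(n,k,k)/\sqrt n\big)=(c^2+o(1))\,\theta .$$

So for large $n$ we have $M(n,k,k)<m$ if $c<1$, and $M(n,k,k)>m$ if $c>1$. With (5), this proves the first formula.

By (5), $\kappa(n,m)$ is nondecreasing in both arguments. With $m_0=\lfloor\nu/\ln\nu\rfloor$ we therefore have

$$\kappa(\nu-m_0,\,m_0)\ \le\ \kappa(\nu)\ \le\ \kappa(\nu,\nu).$$

By the first formula, both ends are $(1+o(1))\sqrt{(\nu\ln\nu)/2}$. □

### Lists whose hull has exactly one extra facet

Following [11], a *non-$K$-facet* of $\Gamma$ is a facet whose hyperplane is not a facetal hyperplane of $K$.

**Corollary 7.4:** *Let $p,q\ge1$ and $n\ge p+q+1$. The least number of extreme points of an $n$-dimensional mukkadvayam of order $(p,q)$ with exactly one non-$K$-facet is $n+C(n,\,n-q-1,\,p)$.*

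**Proof:** In Lemma 4.2, the extreme points of $\Gamma$ correspond to the facets of $\Omega$. The non-$K$-facets of $\Gamma$ correspond to the extreme points of $\Omega$ omitted by $D$. Dualizing twice returns the original pair. So the claim is Theorem 7.1 for order $(q,p)$. □

### Lists omitting any number of extreme points

**Theorem 7.5:** *Let $k\ge1$. The check of order $(k,k)$ rejects every incomplete list*

*(a) on all polytopes of dimension $n$, iff $n\le2k$;*

*(b) on all systems (1) with at most $m$ equations, iff $m\le k$.*

**Proof:** Sufficiency is Theorem 6.2(i) and (ii). For necessity in (a), apply Theorem 5.1 to the family of all $(k+1)$-subsets of $[n]$, where $n\ge2k+1$. For necessity in (b), apply it to $k+1$ disjoint sets of size $k+1$. □

For arbitrary lists, a bound of order $k^2/\ln k$ still holds if the listed points are counted together with the facets. We do not claim that this bound is sharp.

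**Theorem 7.6:** *If an incomplete list of $r$ points passes the check of order $(k,k)$, where $k\ge2$, then*

$$r+n+m\ \ge\ \frac{(k+1)^2}{1+\ln(k+1)} .$$

**Proof:** Suppose a list passes the check of order $(p,k)$ with $p\ge1$, and omits two extreme points $w,w'$. Choose a facet $F$ that contains $w$ and misses $w'$.

At least $p+1$ listed points lie outside $F$. Otherwise, choose for each of them a facet that contains $w'$ and misses it. The intersection of these facets contains $w'$, while all its listed points lie in $F$. By (F3), this violates (P$_p$).

Every facet of $F$ is the intersection of $F$ with a facet of $K$. So $F$ has no more facets than $K$, and $F\cap\Gamma$ satisfies (P$_{p-1}$) in $F$. By (F3) it also satisfies (D$_k$), and it omits $w$. Replace $K$ by $F$ and $L$ by $F\cap L$.

Start with $p=k$, and repeat this replacement as long as it is possible. We end with a proper mukkadvayam of some order $(j,k)$, where either $j=0$ or exactly one extreme point is omitted. Counting the discarded listed points gives

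$$r\ \ge\ \sum_{p=j+1}^k(p+1)\ \ge\ \frac{(k-j)(k+1)}2 . \tag{6}$$

Let the final polytope have dimension $n'$ and $n'+m'$ facets, and put $\rho=j+1$. We claim that

$$n+m\ \ge\ n'+m'\ \ge\ \frac{\rho\,(k+1)}{1+\ln\rho}. \tag{7}$$

For $j=0$ this follows from Theorem 6.2(ii). Otherwise, Theorem 6.2(iii) with $u=1$ gives a $(j,k)$-avoiding family on $[n']$ with at most $m'$ members. As in [2], choose each point independently with probability $(\ln\rho)/\rho$, and add a point from every member that is missed. The resulting set has at least $k+1$ elements, and its expected size is at most $(n'\ln\rho+m')/\rho$. This proves (7).

Finally add (6) and (7), using $\rho\le k+1$ and $1+\ln(k+1)>2$. □

**What remains open.** By Theorem 6.2(iii), the exact bound $m\ge C(n,n-p-1,q)$ holds for every proper mukkadvayam of order $(p,q)$ having a facet that cuts off just one extreme point, however many points are omitted in all. We do not know whether it holds when every non-$K$-facet cuts off at least two.

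## 8 References

[1] X. Allamigeon, Y. Id-Sahra, P.-Y. Strub, "Formally certifying the vertex set of a polyhedron faster than vertex enumeration", arXiv:2610.11913, 2026.

[2] N. Alon, "Transversal numbers of uniform hypergraphs", *Graphs and Combinatorics* 6 (1990) 1–4.

[3] D. Avis, D. Bremner, R. Seidel, "How good are convex hull algorithms?", *Computational Geometry* 7 (1997) 265–301.

[4] P. Erdős, J. Spencer, *Probabilistic Methods in Combinatorics*, Academic Press, 1974.

[5] D. R. Fulkerson, "Blocking and anti-blocking pairs of polyhedra", *Mathematical Programming* 1 (1971) 168–194.

[6] D. M. Gordon, G. Kuperberg, O. Patashnik, "New constructions for covering designs", *Journal of Combinatorial Designs* 3 (1995) 269–284.

[7] B. Grünbaum, *Convex Polytopes*, Wiley Interscience, 1967.

[8] M. Joswig, G. M. Ziegler, "Convex hulls, oracles, and homology", *Journal of Symbolic Computation* 38 (2004) 1247–1259.

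[9] V. Kaibel, M. E. Pfetsch, "Some algorithmic problems in polytope theory", in *Algebra, Geometry, and Software Systems*, Springer, 2003; arXiv:math/0202204.

[10] L. Khachiyan, E. Boros, K. Borys, K. Elbassioni, V. Gurvich, "Generating all vertices of a polyhedron is hard", *Discrete and Computational Geometry* 39 (2008) 174–190.

[11] K. G. Murty, "A problem in enumerating extreme points, and an efficient algorithm", University of Michigan, 2006, revised 2007.

[12] K. G. Murty, S. J. Chung, "Segments in enumerating faces", *Mathematical Programming* 70 (1995) 27–45.
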